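\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\Nn{\mathcal{N}}
\def\Ob{\mathcal{O}}
\def\wto{\rightharpoonup}
\def\xx{\mathsf{x}}
\def\XX{\mathsf{X}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defin}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{as}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Time-Delay Systems in Cascade:\\
Reachability Sets and the Necessity of Weak-* Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For systems with discrete and distributed delays, forward completeness over essentially bounded initial conditions is known to imply bounded reachability sets under a weak-* continuity assumption. This paper proves a converse. Let a forward complete system have a right-hand side that is Lipschitz on bounded sets. The implication holds for every cascade in which this system drives a system with linear distributed delays if and only if its solution maps are sequentially weak-* continuous. An equivalent condition on the right-hand side is given. When the condition fails, an explicit cascade is forward complete and has unbounded reachability sets. In the time-invariant case, this cascade also inherits global asymptotic stability. For discrete delays combined with single integrals, the condition is exactly the known assumption. For quadratic terms with measure kernels it is strictly weaker, and amounts to Fourier decay of the distribution of lag differences.
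\end{abstract}

\section{Introduction}

\subsection{Reachability Sets and Cascades}

A system is forward complete (FC) if no solution escapes in finite time. It has bounded reachability sets (BRS) if, in addition, the solutions that start in any given bounded set obey a common bound on each bounded time interval. The two properties coincide for locally Lipschitz ordinary differential equations \cite{LSW}. For time-delay systems, BRS is what separates global asymptotic stability from its uniform version \cite{KPCW}, and FC for continuous initial conditions does not imply it \cite{MH}; see also \cite{CWMB}. Lyapunov characterizations of such bounds are studied in \cite{Mir,BM}.

Two results restore the implication when FC is assumed for all initial conditions in $\R^n\times L^\infty$. Brivadis, Chaillet, Mironchenko and Wirth \cite{BCMW} treat time-invariant systems with finitely many discrete delays. Haimovich and Mancilla-Aguilar \cite{HM} allow time dependence and distributed delays. They impose an assumption under which solutions depend weak-* continuously on the initial function, and obtain BRS from weak-* compactness. Their main examples are affine in the discretely delayed states and nonlinear in finitely many linear integrals of the past. They close by asking how far their assumption can be weakened, and whether some concept other than weak-* convergence could be used.

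These are questions about classes of systems, since any single system with BRS satisfies the implication trivially. The class of \cite{HM} has a property that one expects of a criterion for mixed delays: it is preserved when a member drives a second system whose only delayed terms are linear integrals with smooth kernels, such as a filter or a monitor. This paper answers both questions for all classes with this property, under the standing Lipschitz and measurability hypotheses of \cite{HM}.

The contributions are the following.
\begin{enumerate}[1)]
\item For an FC system, FC implies BRS in all such cascades if and only if the solution maps of the system are sequentially weak-* continuous. This is equivalent to a condition on the right-hand side, called weak-* continuity in the mean (Theorem~\ref{thm:main}). Hence a criterion that is preserved by these cascades, on whatever concept it rests, cannot certify any other system.
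\item For discrete delays combined with single integrals, the model class of \cite[Proposition~II.6]{HM}, the condition is equivalent to the assumption of \cite{HM} (Theorem~\ref{thm:int}). In the above sense, that assumption cannot be weakened at all within this class.
\item Outside this class it can. The admissible quadratic terms with measure kernels are determined exactly (Theorem~\ref{thm:quad}). For two families of singular delays, it is also determined when the delayed term may enter through an arbitrary locally Lipschitz function (Corollary~\ref{cor:cantor} and Proposition~\ref{prop:arc}).
\item The other hypothesis of \cite{HM}, FC on $\R^n\times L^\infty$, cannot be reduced to FC for piecewise continuous or Riemann integrable initial functions (Theorem~\ref{thm:test}).
\end{enumerate}

The main new step is the necessity in 1). It rests on a scalar equation whose solutions can escape only when the input has one prescribed history. To the best of our knowledge, no converse of this kind was known. The sufficiency is the argument of \cite{HM}, run under the hypothesis that it actually uses. Other ingredients have precedents. Integral convergence as the exact condition for continuous dependence is classical for ordinary differential equations \cite{Art}. Limits of oscillating solutions that solve no longer the equation are familiar from relaxation theory \cite{Young}. The counterexamples of \cite{MH,CWMB} are also cascades. The oscillation and Plancherel arguments behind Section~\ref{sec:check} are in the style of compensated compactness \cite{Tartar}, and Proposition~\ref{prop:arc} is an application of the trilinear theory of \cite{JMR,Christ,CZ}.

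Section~\ref{sec:sys} describes the systems and the continuity condition. Section~\ref{sec:casc} contains the construction and the main results. Section~\ref{sec:check} evaluates the condition for specific types of delay, and Section~\ref{sec:concl} concludes. Three proofs are deferred to the appendix.

\subsection{Notation}

Time is scaled so that the maximum delay is $1$. The Euclidean norm is $|\cdot|$, and $B_R$ is the closed ball of radius $R$ about the origin. The space $L^\infty:=L^\infty([-1,0],\R^n)$ carries the essential supremum norm $\|\cdot\|$. Weak-* convergence is written $\phi^k\wto\phi^0$. Weak-* convergent sequences are bounded, and bounded sequences have weak-* convergent subsequences. Weak-* continuity always means sequential continuity. For $\phi\in L^\infty$ and a function $x$ on an interval with left endpoint $t_0$, the function $\xx=\phi\diamond x$ equals $\phi(\cdot-t_0)$ on $[t_0-1,t_0)$ and $x$ afterwards. As usual, $\xx_t(s)=\xx(t+s)$ for $s\in[-1,0]$. The tuple $(\xx(t-\tau_i),\dots,\xx(t-\tau_j))$ is written $\xx(t-\tau_{i:j})$.

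\section{Systems and Continuity in the Mean}
\label{sec:sys}

Section~\ref{sec:model} recalls the setting of \cite{HM}. Section~\ref{sec:mean} introduces the continuity condition and proves that it is sufficient.

\subsection{Time-delay Systems}
\label{sec:model}

Let $0=\tau_0<\tau_1<\dots<\tau_\ell=1$ and consider
\begin{equation}
\label{eq:sys}
\dot x(t)=F[\xx](t):=f(t,\xx(t-\tau_{0:\ell}),\xx_t),\qquad \xx=\phi\diamond x,\qquad x(t_0)=\xi,
\end{equation}
with initial time $t_0\ge0$ and initial condition $(\xi,\phi)\in\R^n\times L^\infty$. The following hypothesis, which is \cite[Assumption~II.5]{HM}, is in force throughout.

\begin{as}
\label{as:lip}
The map $f:\R_{\ge0}\times\R^{(\ell+1)n}\times L^\infty\to\R^n$ has these properties:
\begin{enumerate}[i)]
\item it is Lipschitz in its last two arguments on each bounded set, uniformly for $t$ in a bounded interval outside a null set;
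\item $f(\cdot,0,0)$ is essentially bounded on bounded intervals;
\item $F[\phi\diamond x]$ is measurable whenever $\phi\in L^\infty$ and $x$ is continuous.
\end{enumerate}
\end{as}

By \cite[Section~II]{HM}, maximal solutions exist and are unique, they can be restarted from any of their states, and they are unbounded if their existence time is finite. Given $R$ and $T$, there are constants $C,L$ such that, for $\|\phi\|\le R$ and continuous $x,y$ from an interval $[t_0,t_1]\subset[0,T]$ into $B_R$,
\begin{equation}
\label{eq:bounds}
|F[\phi\diamond x](t)|\le C,\qquad
|F[\phi\diamond x](t)-F[\phi\diamond y](t)|\le L\max_{[t_0,t]}|x-y|\quad\text{for a.e. }t.
\end{equation}

System \eqref{eq:sys} is FC if all its solutions exist for all $t\ge t_0$. It has BRS if it is FC and, for all $T>t_0\ge0$ and $R>0$, the solutions with $|\xi|,\|\phi\|\le R$ are uniformly bounded on $[t_0,T]$. A time-invariant system is globally asymptotically stable (GAS) if the origin of $\R^n\times L^\infty$ is Lyapunov stable and attracts every solution.

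Corollary~III.12 of \cite{HM} states that FC implies BRS under the next hypothesis, which is \cite[Assumption~III.7]{HM} for a single system.

\begin{as}
\label{as:HM}
There is a null set $Z$ such that, whenever $\phi^k\wto\phi^0$:
\begin{enumerate}[a)]
\item $f(t,\xi_{0:\ell},\phi^k)\to f(t,\xi_{0:\ell},\phi^0)$, uniformly for $(t,\xi_{0:\ell})$ in bounded sets with $t\notin Z$;
\item for every continuous $x:[t_0,T]\to\R^n$, with $\xx^k=\phi^k\diamond x$, and uniformly in $t\in[t_0,T]$,
\[
\int_{t_0}^t\big[f(s,\xx^k(s-\tau_{0:\ell}),\xx^0_s)-f(s,\xx^0(s-\tau_{0:\ell}),\xx^0_s)\big]ds\to0 .
\]
\end{enumerate}
\end{as}

\subsection{Weak-* Continuity in the Mean}
\label{sec:mean}

\begin{defin}
The map $f$ is \emph{weak-* continuous in the mean}, or satisfies \emph{(M)}, if
\begin{equation}
\label{eq:M}
\int_{t_0}^TF[\phi^k\diamond x](t)\,dt\to\int_{t_0}^TF[\phi^0\diamond x](t)\,dt
\end{equation}
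whenever $0\le t_0<T$, $x:[t_0,T]\to\R^n$ is continuous and $\phi^k\wto\phi^0$.
\end{defin}

The function $x$ is arbitrary, so (M) can be checked without solving \eqref{eq:sys}. It holds for $f$ if and only if it holds for each component, and it will also be applied to scalar terms. The integrands in \eqref{eq:M} are uniformly bounded. Under (M) they therefore converge weak-* in $L^\infty(t_0,T)$, and their primitives converge uniformly.

The next proof follows \cite[Lemma~A.1, Proposition~III.9, Theorem~III.11]{HM}.

\begin{prop}
\label{prop:suff}
Assumption~\ref{as:HM} implies (M). Under (M), let $\xi^k\to\xi^0$ and $\phi^k\wto\phi^0$, and let $x^k$ be the solution with initial condition $(\xi^k,\phi^k)$ at $t_0$. If $x^0$ exists on $[t_0,T]$, then so does $x^k$ for large $k$, and $x^k\to x^0$ uniformly there. Consequently, (M) and FC imply BRS.
\end{prop}

\begin{proof}
Let $\xx^k=\phi^k\diamond x$. Then $\xx^k_s\wto\xx^0_s$ for every $s$. By a) and dominated convergence, replacing $\xx^k_s$ by $\xx^0_s$ in the last argument of $f$ changes the left side of \eqref{eq:M} by $o(1)$. Then b) gives \eqref{eq:M}.

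Now assume (M). Take $R$ with $\|\phi^k\|\le R$ and $|x^0|\le R-1$. By (M),
\[
\epsilon_k:=|\xi^k-\xi^0|+\max_{t\in[t_0,T]}\Big|\int_{t_0}^t\big(F[\phi^k\diamond x^0]-F[\phi^0\diamond x^0]\big)\Big|\to0 .
\]
As long as $|x^k-x^0|\le1$, \eqref{eq:bounds} and Gronwall's lemma give $|x^k-x^0|\le\epsilon_ke^{L(T-t_0)}$. For large $k$ this bound is less than $1$, so it holds on all of $[t_0,T]$.

If an FC system lacked BRS, some bounded sequence of initial conditions would give $\max_{[t_0,T]}|x^k|\to\infty$. A subsequence of these initial conditions converges as above, which is a contradiction.
\end{proof}

\section{Cascades and Bounded Reachability Sets}
\label{sec:casc}

This section proves the converse of Proposition~\ref{prop:suff}. If (M) fails, some limit of solutions is not a solution (Section~\ref{sec:ghost}). A scalar equation is then built that can escape only along this limit (Section~\ref{sec:det}). True solutions make its state arbitrarily large, but never infinite.

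\begin{defin}
\label{def:casc}
A \emph{cascade driven by} \eqref{eq:sys} is a system with state vector $X=(x,y)$ of the form
\begin{equation}
\label{eq:casc}
\dot x(t)=F[\xx](t),\qquad
\dot y(t)=g\Big(t,X(t),\int_0^1K(r)\XX(t-r)\,dr\Big),
\end{equation}
where $g$ is locally Lipschitz, $K$ is a $C^\infty$ matrix function on $[0,1]$, and $\XX$ is $X$ preceded by its initial function.
\end{defin}

Every cascade satisfies Assumption~\ref{as:lip}. The driven equation is of the type covered by \cite[Proposition~III.8]{HM}. Its right-hand side satisfies (M) by dominated convergence, because the integral in \eqref{eq:casc} is weak-* continuous for each $t$.

\subsection{Limits That Are Not Solutions}
\label{sec:ghost}

\begin{lem}
\label{lem:ghost}
If (M) fails, there are $0\le a<T$, a sequence $\psi^k\wto\psi^*$ and solutions $x^k$ of \eqref{eq:sys} on $[a,T]$, with initial functions $\psi^k$, such that:
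\begin{enumerate}[i)]
\item $x^k$ converges uniformly to a Lipschitz function $x^*$;
\item with $\xx^*=\psi^*\diamond x^*$, there is no $\epsilon\in(0,T-a)$ for which $\dot x^*=F[\xx^*]$ a.e.\ on $(T-\epsilon,T)$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose first that every limit as in i), on every interval, is a solution with initial function $\psi^*$. We show that (M) holds.

Fix $t_0$, $T$, $x$ and $\phi^k\wto\phi^0$ as in \eqref{eq:M}. Let $R-1$ bound all the functions $\xx^k=\phi^k\diamond x$, take $C,L$ from \eqref{eq:bounds}, and let $\omega$ be the modulus of continuity of $x$. Divide $[t_0,T]$ into intervals of equal length $h$, with $Ch<1$.

On one such interval $[a,a+h]$, let $y^k$, $k\ge0$, be the solution with initial condition $(x(a),\xx^k_a)$. It exists on the whole interval, stays in $B_R$ and is $C$-Lipschitz. Since $\xx^k_a\wto\xx^0_a$, the Arzel\`a--Ascoli theorem, the supposition and uniqueness give $y^k\to y^0$. Also $|y^k-x|\le Ch+\omega(h)$, so for all $k\ge0$,
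\[
\Big|\int_a^{a+h}F[\xx^k]-\big(y^k(a+h)-x(a)\big)\Big|\le Lh\,(Ch+\omega(h)).
\]
Summing over the intervals gives
\[
\limsup_{k\to\infty}\Big|\int_{t_0}^T\big(F[\xx^k]-F[\xx^0]\big)\Big|\le2L(T-t_0)(Ch+\omega(h)).
\]
Letting $h\to0$ proves \eqref{eq:M}.

Hence, if (M) fails, some limit as in i) on an interval $[a,b]$ is not a solution. Let $T$ be the least $s\in[a,b]$ such that $\dot x^*=F[\xx^*]$ a.e.\ on $(s,b)$. Then $T>a$, and ii) holds.
\end{proof}

\subsection{An Equation That Recognizes One History}
\label{sec:det}

For a bounded measurable function $p$ with values in $\R^m$, put $\kappa(r)=e^{-r^2}$ and
\[
\Ob[p](t):=\Big(p(t),\ \int_0^1p(t-r)\,dr,\ \int_0^1\kappa(r)p(t-r)\,dr\Big).
\]
A solution may start arbitrarily shortly before it escapes. A whole history must therefore be recognized from the behavior of these three signals just before one instant. Call a function $u$, defined to the left of $0$, \emph{flat} if $\int_{-h}^0|u|=O(h^j)$ as $h\downarrow0$, for every $j\in\N$.

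\begin{lem}
\label{lem:flat}
Let $\epsilon>0$ and $\delta\in L^\infty((-1-\epsilon,0),\R^m)$. If $\Ob[\delta]$ is flat, then $\delta=0$ a.e.\ on $(-1,0)$.
\end{lem}

\begin{proof}
Write $\Ob[\delta]=(\delta,A,N)$. If $u$ is flat and $\beta$ is bounded and continuous, then $t\mapsto\int_t^0\beta(t,s)u(s)\,ds$ is flat. The function $A$ is continuous and flat, so $A(0)=\int_{-1}^0\delta=0$. Hence
\[
D(t):=\int_{t-1}^{-1}\delta=A(t)+\int_t^0\delta
\]
is flat. Since $D(0)=0$ and $D'(s)=-\delta(s-1)$ a.e., integration by parts gives
\[
\int_{t-1}^{-1}\kappa(t-s)\delta(s)\,ds=\kappa(1)D(t)-\int_t^0\kappa'(t-s+1)D(s)\,ds,
\]
which is flat too. So is, therefore,
\[
H(t):=\int_{-1}^0\kappa(t-s)\delta(s)\,ds
=N(t)-\int_{t-1}^{-1}\kappa(t-s)\delta(s)\,ds+\int_t^0\kappa(t-s)\delta(s)\,ds .
\]
But $H$ is entire, so $H\equiv0$. Differentiating $e^{t^2}H(t)=\int_{-1}^0e^{2ts}e^{-s^2}\delta(s)\,ds$ at $t=0$ shows that $e^{-s^2}\delta(s)$ is orthogonal to all polynomials on $(-1,0)$. It thus vanishes a.e.
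\end{proof}

Fix a bounded measurable reference $p^*:[a-1,T]\to\R^m$ that is Lipschitz on $[a,T]$, where $a<T$. Then $\Ob[p^*]$ is Lipschitz on $[a,T]$. Hence there is a Lipschitz function $\rho:\R\to\R^{3m}$ with
\[
\rho(e^{T-t})=\Ob[p^*](t),\qquad t\in[a,T].
\]
Let $\eta(c)=e^{-1/(c-1)^2}$ for $c\ne1$, and $\eta(1)=0$. Consider the following equations, with input $p$:
\begin{subequations}
\label{eq:det}
\begin{align}
\dot c&=-c,\label{eq:c}\\
\dot z&=-z+z^3\big(2c^2-1-e^{z^2}E\big),\qquad
E(t):=\eta(c(t))+\big|\Ob[p](t)-\rho(c(t))\big|^2.\label{eq:z}
\end{align}
\end{subequations}
Inputs are assumed to be essentially bounded before the initial time and continuous from that time on.

\begin{lem}
\label{lem:det}
Equations \eqref{eq:det} have the following properties.
\begin{enumerate}[a)]
\item Let the input be defined on $[t_0-1,T']$. If $z$ is a solution on $[t_0,T')$ and is unbounded, then $c(T')=1$ and $p_{T'}=p^*_T$ a.e.
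\item There is $t_1\in(a,T)$ such that the following holds for every $t_2\in(t_1,T)$. If $c(t_1)=e^{T-t_1}$, $z(t_1)=(T-t_1)^{-1/2}$ and
\begin{equation}
\label{eq:close}
|\Ob[p]-\Ob[p^*]|^2\le\tfrac18e^{-1/(T-t_2)}\quad\text{on }[t_1,t_2],
\end{equation}
then $z$ exists on $[t_1,t_2]$ and $z(t_2)\ge(T-t_2)^{-1/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
a) By uniqueness, $z$ never vanishes. With $v=z^{-2}$ and $b=1+4c(t_0)^2$,
\[
\dot v=2v-2(2c^2-1)+2e^{1/v}E\ \ge\ -b+2e^{1/v}E .
\]
There are times $s_j\uparrow T'$ with $v(s_j)\to0$. Integrating from $t$ to $s_j$ and passing to the limit gives
\[
v(t)+2\int_t^{T'}e^{1/v}E\le b\,(T'-t),\qquad t_0\le t<T'.
\]
In particular $v\le bh$ on $[T'-h,T')$, and therefore
\begin{equation}
\label{eq:Eflat}
\int_{T'-h}^{T'}E\le bh\,e^{-1/(bh)} .
\end{equation}
Since $\eta\circ c$ is continuous, this forces $\eta(c(T'))=0$. Thus $c(t)=e^{T'-t}$, and $\rho(c(T'+s))=\Ob[p^*](T+s)$ for $s\le0$ near $0$. Put $\delta(s)=p(T'+s)-p^*(T+s)$. By \eqref{eq:Eflat} and the Cauchy--Schwarz inequality, $\Ob[\delta]$ is flat. Lemma~\ref{lem:flat} gives the claim.

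b) Here $c(t)=e^{T-t}$, so $(c(t)-1)/(T-t)\to1$ as $t\uparrow T$. Hence
\[
S(t):=2c(t)^2-1-(T-t)-e^{1/(T-t)}\eta(c(t))\to1 .
\]
Choose $t_1$ with $S\ge7/8$ on $[t_1,T)$. Since $c>1$ on $[t_1,t_2]$, the solution exists there by a). The function $\zeta(t)=(T-t)^{-1/2}$ satisfies $\dot\zeta=\zeta^3/2$. By \eqref{eq:close}, the right side of \eqref{eq:z} evaluated at $\zeta$ is at least $(S-1/8)\zeta^3\ge3\zeta^3/4$. The comparison principle gives $z\ge\zeta$ on $[t_1,t_2]$.
\end{proof}

\subsection{Necessity of Weak-* Continuity}

The next theorem is the main result of the paper.

\begin{thm}
\label{thm:main}
Let system \eqref{eq:sys} satisfy Assumption~\ref{as:lip} and be FC. The following are equivalent:
\begin{enumerate}[i)]
\item $f$ is weak-* continuous in the mean;
\item for all $T>t_0\ge0$, the solution map $\R^n\times L^\infty\to C([t_0,T],\R^n)$ is weak-* continuous, with the uniform norm on the target;
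\item every FC cascade \eqref{eq:casc} driven by \eqref{eq:sys} has BRS.
\end{enumerate}
If they fail, there is an FC cascade without BRS that has at most $n+2$ additional states and uses only the kernels $1$ and $e^{-r^2}$. If \eqref{eq:sys} is time-invariant, so is this cascade. If \eqref{eq:sys} is moreover GAS, so is this cascade.
\end{thm}

\begin{proof}
Under i), every cascade satisfies (M), so ii) and iii) follow from Proposition~\ref{prop:suff}. Suppose that i) fails, and take $a$, $T$, $\xx^k=\psi^k\diamond x^k$ and $\xx^*$ from Lemma~\ref{lem:ghost}. Then ii) fails, since $x^*$ is not a solution. It remains to construct the cascade.

\emph{Construction.} Add to \eqref{eq:sys} the equation
\begin{equation}
\label{eq:w}
\dot w(t)=-w(t)+\int_0^1\xx(t-r)\,dr,\qquad w(t)\in\R^n .
\end{equation}
Let $w^k$ and $w^*$ vanish on $[a-1,a]$ and solve \eqref{eq:w} on $[a,T]$, with $\xx^k$ and $\xx^*$ in place of $\xx$. Put $p^k=(\xx^k,w^k)$ and $p^*=(\xx^*,w^*)$. The integrals in \eqref{eq:w} converge for each $t$ and have a common Lipschitz constant, so $w^k\to w^*$ uniformly. For the same reason,
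\begin{equation}
\label{eq:Oconv}
\Ob[p^k]\to\Ob[p^*]\quad\text{uniformly on }[a,T].
\end{equation}
Now add \eqref{eq:z}, with this reference $p^*$ and with the input $p=(x,w)$, preceded by its initial function. If \eqref{eq:sys} is time-invariant, let $c$ be a state governed by \eqref{eq:c}. Otherwise, let $c$ be the fixed function $e^{T-t}$. The result is a cascade of the stated form.

\emph{The cascade is FC.} The variables $x$, $w$ and $c$ exist for all future times. Suppose that $z$ escapes at a time $T'$. By Lemma~\ref{lem:det}a), $c(T')=1$ and $p_{T'}=p^*_T$. In the time-varying case this gives $T'=T$. In the time-invariant case, shift the solution in time so that $T'=T$. Thus $p=p^*$ a.e.\ on $(T-1,T)$.

Take $\epsilon<\min\{1,T-a\}$ so small that the solution is already running at time $T-\epsilon$. On $(T-\epsilon,T)$ one has $x=x^*$ and $w=w^*$. By \eqref{eq:w},
\[
\int_{t-1}^t(\xx-\xx^*)=0,\qquad t\in(T-\epsilon,T).
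\]
Differentiation gives $\xx(t-1)=\xx^*(t-1)$ for almost all such $t$. Hence $\xx=\xx^*$ a.e.\ on $(T-1-\epsilon,T)$, and
\[
\dot x^*=\dot x=F[\xx]=F[\xx^*]\quad\text{a.e.\ on }(T-\epsilon,T).
\]
This contradicts Lemma~\ref{lem:ghost}ii).

\emph{The cascade lacks BRS.} Start it at the time $t_1$ of Lemma~\ref{lem:det}b). Give $(x,w)$ the initial condition $(p^k(t_1),p^k_{t_1})$, and give $c$ and $z$ the initial values in that lemma, with constant initial functions. These initial conditions form a bounded set. For each $t_2\in(t_1,T)$, \eqref{eq:Oconv} yields \eqref{eq:close} for large $k$, and then $z(t_2)\ge(T-t_2)^{-1/2}$. So the solutions have no common bound on $[t_1,T]$.

\emph{Stability.} Let \eqref{eq:sys} be time-invariant and GAS. Equations \eqref{eq:w} and \eqref{eq:c} are linear and exponentially stable, so the $(x,w,c)$ subsystem is GAS. Once $2c^2\le1$, this inequality persists and $\frac{d}{dt}|z|\le-|z|$. This is the case from the initial time for small initial conditions, and from some time on for every solution. Since the cascade is FC, it is GAS.
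\end{proof}

Call a class of systems \emph{closed under cascades} if it contains every cascade \eqref{eq:casc} driven by one of its members.

\begin{cor}
\label{cor:max}
Among the systems satisfying Assumption~\ref{as:lip}, those with property (M) form a class that is closed under cascades and in which FC implies BRS. It contains every FC member of every other such class.
\end{cor}

\begin{proof}
The first statement follows from Proposition~\ref{prop:suff} and the observation after Definition~\ref{def:casc}. An FC member of another such class satisfies iii) of Theorem~\ref{thm:main}, hence i).
\end{proof}

For instance, the scalar systems
\[
\dot x=-x+\tfrac12\sin\xx(t-1)\qquad\text{and}\qquad\dot x=-x+\tfrac12\|\xx_t\|
\]
are globally Lipschitz, and globally exponentially stable by Halanay's inequality. Both violate (M), as is seen from $x\equiv0$ and initial functions that alternate ever faster between $0$ and $\pi$. Each therefore drives a four-dimensional GAS cascade without BRS.

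\begin{rem}
Suppose that \eqref{eq:M} holds for bounded sequences that converge a.e. By dominated convergence, this is true of \eqref{eq:int} and \eqref{eq:quad} below. The estimate in Proposition~\ref{prop:suff} then shows that each solution of the cascade is a uniform limit, on $[t_1,T]$, of solutions with continuous initial conditions in the same ball. So BRS fails even for continuous initial conditions.
\end{rem}

\begin{rem}
The factor $e^{z^2}$ and the nonsmooth function $\rho$ are not needed if the driven equation may contain multiple integrals. Replace $e^{z^2}E$ in \eqref{eq:z} by $z^2\tilde E$, where
\[
\tilde E(t)=(c(t)-1)^2+\int_0^1\Big|\int_0^r\big(p(t-s)-p^*(T-s)\big)ds\Big|^2dr .
\]
This is a weak-* continuous quadratic polynomial in $(c,p_t)$, and it is continuous in $t$. The bound \eqref{eq:Eflat} becomes $\int_{T'-h}^{T'}\tilde E\le b^2h^2$, so $\tilde E(T')=0$ and Lemma~\ref{lem:det}a) still holds. Along $p^*$ one has $\tilde E=O((T-t)^2)$, and the values along $p^k$ converge uniformly to these, so the comparison with $\zeta$ also holds. The driven equations are then polynomial and still satisfy Assumption~\ref{as:HM}.
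\end{rem}

\subsection{Necessity of Irregular Initial Conditions}

Even under Assumption~\ref{as:HM}, a set of initial functions on which it suffices to test FC must exhibit every bounded measurable pattern.

\begin{thm}
\label{thm:test}
Let $0<\theta<1$ and let $\psi:(\theta-1,0)\to\R$ be bounded and measurable. There is a time-invariant system in $\R^3$, without discrete delays and satisfying Assumption~\ref{as:HM}, such that:
\begin{enumerate}[i)]
\item it lacks BRS, even for continuous initial conditions;
\item a solution can escape only if the first component of its initial function coincides a.e., on some interval of length $1-\theta$, with a translate of $\psi$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $a=0$ and $T=\theta$. Let $p^*$ equal $0$ on $[-1,\theta-1]$, $\psi$ on $(\theta-1,0)$, and $\xi^*:=1+\sup|\psi|$ on $[0,\theta]$. Combine $\dot x=0$ with \eqref{eq:det}, taking $p=\xx$.

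By Lemma~\ref{lem:det}b) with $p=p^*$, some solution escapes. Its initial condition is a weak-* limit of continuous ones, so i) follows from Proposition~\ref{prop:suff}.

If a solution starts at $t_0$ and escapes at $T'$, then $\xx_{T'}=p^*_\theta$ a.e. Thus $\xx$ equals $\xi^*$ on $(T'-\theta,T')$ and is a translate of $\psi$ on $(T'-1,T'-\theta)$. As $\xx$ is constant on $[t_0,T']$ and $\psi<\xi^*$, it follows that $T'-\theta\le t_0$. So the second interval lies in $(t_0-1,t_0)$.
\end{proof}

If $\psi$ is the indicator of a nowhere dense compact set of positive measure, then it is not a.e.\ equal to a Riemann integrable function. The system then lacks BRS, although every Riemann integrable initial function gives a global solution.

\section{Checking the Condition}
\label{sec:check}

This section evaluates (M) for single integrals, for quadratic terms, and for nonlinear functions of singular delays.

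\subsection{Discrete Delays and Single Integrals}

The model class of \cite[Proposition~II.6]{HM} is
\begin{equation}
\label{eq:int}
f(t,\xi_{0:\ell},\phi)=g(t,\xi_{0:\ell},\Nn(t,\phi)),\qquad \Nn(t,\phi)=\int_{-1}^0G(t,s,\phi(s))\,ds .
\end{equation}
Here $g$ is Carath\'eodory and satisfies the analogues of items i) and ii) of Assumption~\ref{as:lip}. The function $G(t,s,u)$ is continuous in $t$, measurable in $s$ and continuous in $u$. For $(t,u)$ in a bounded set, both $|G|$ and its Lipschitz constant in $u$ are bounded by an integrable function of $s$.

\begin{thm}
\label{thm:int}
For $f$ of the form \eqref{eq:int}, the following are equivalent:
\begin{enumerate}[i)]
\item $f$ satisfies (M);
\item for almost every $t$, the map $f(t,\cdot,\cdot)$ is affine in $\xi_{1:\ell}$ and weak-* continuous in $\phi$;
\item $f$ satisfies Assumption~\ref{as:HM}.
\end{enumerate}
Hence every FC system of this form that violates Assumption~\ref{as:HM} drives an FC cascade without BRS.
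\end{thm}

The equivalence is proved in Appendix~\ref{app:int}. The last sentence then follows from Theorem~\ref{thm:main}.

\subsection{Quadratic Terms}

Let $\mu=(\mu_{ij})$ be an $n\times n$ matrix of finite real Borel measures on $(0,1]^2$, and put
\begin{equation}
\label{eq:quad}
Q_\mu[\xx](t)=\int\xx(t-r_1)^{\top}\,d\mu(r_1,r_2)\,\xx(t-r_2).
\end{equation}
Symmetrization does not change $Q_\mu$, so assume $\mu_{ij}(A\times B)=\mu_{ji}(B\times A)$. To allow singular measures, the value $\xx(s)$ is read as $\limsup_{j\to\infty}j\int_s^{s+1/j}\xx$, taken componentwise. This Borel representative commutes with time shifts, and its value at each point is Lipschitz in the essential supremum norm. Hence $Q_\mu$ satisfies Assumption~\ref{as:lip}.

The \emph{lag-difference measure} $\Delta_\mu$ is the image of $\sum_{i,j}|\mu_{ij}|$ under $(r_1,r_2)\mapsto r_1-r_2$. A finite measure on $\R$ is called \emph{Rajchman} if its Fourier transform tends to $0$ at infinity \cite{Lyons}.

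\begin{thm}
\label{thm:quad}
The term $Q_\mu$ satisfies (M) if and only if $\Delta_\mu$ is Rajchman.
\end{thm}

The proof is given in Appendix~\ref{app:quad}. For scalar $x$, the terms $\xx(t-\tau_1)\xx(t-\tau_2)$ and $\int_0^1\xx(t-r)^2dr$ have atomic lag differences and violate (M). The autoconvolution
\[
\int_0^1\xx(t-r)\,\xx(t-1+r)\,dr
\]
has uniformly distributed lag differences and satisfies (M). It takes the value $1/2$ at each history $\cos(2\pi ks)$, $k\ge1$, although these tend weak-* to $0$. So (M) is strictly weaker than Assumption~\ref{as:HM}.

\subsection{Adding One Delayed Term}

Let $Q$ be a scalar time-invariant term that satisfies Assumption~\ref{as:lip}. Consider all the systems
\begin{equation}
\label{eq:adjoin}
\dot X(t)=g\Big(X(t),\int_0^1K(r)\XX(t-r)\,dr,\ Q[\xx](t)\Big),\qquad X=(x,y),
\end{equation}
with $y$ of any dimension, $g$ locally Lipschitz and $K$ smooth. Call $Q$ \emph{freely admissible} if FC implies BRS for all of them.

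\begin{prop}
\label{prop:adjoin}
FC implies BRS for all systems \eqref{eq:adjoin} with $g$ affine in its last argument if and only if $Q$ satisfies (M). Moreover, the following are equivalent:
\begin{enumerate}[i)]
\item $Q$ is freely admissible;
\item $Q$ and $Q^2$ satisfy (M);
\item $Q[\phi^k\diamond x]\to Q[\phi^0\diamond x]$ in $L^2(t_0,T)$ for all data as in \eqref{eq:M}.
\end{enumerate}
\end{prop}

\begin{proof}
Let $Q$ satisfy (M) and let $g$ be affine in $Q$. Along the data in \eqref{eq:M}, the two coefficients converge boundedly and pointwise, while $Q$ converges weak-*. So \eqref{eq:adjoin} satisfies (M), and Proposition~\ref{prop:suff} applies. If $Q$ violates (M), so does the FC system $\dot x=-x$, $\dot v=-v+Q[\xx]$. The cascade provided by Theorem~\ref{thm:main} has the form \eqref{eq:adjoin} and is affine in $Q$.

The same construction with $Q^2$ shows that i) implies ii). Weak convergence and convergence of the $L^2$ norms give strong convergence, so ii) implies iii). Under iii), every system \eqref{eq:adjoin} satisfies (M), which gives i).
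\end{proof}

\begin{cor}
\label{cor:cantor}
Let $x$ be scalar and let $\nu$ be a probability measure on $(0,1]$. The term $Q=\int\xx(t-r)\,d\nu(r)$ is freely admissible if and only if $\nu$ is Rajchman. For the uniform measure on the symmetric Cantor set with ratio $\theta\in(0,1/2)$, this holds if and only if $1/\theta$ is not a Pisot number.
\end{cor}

\begin{proof}
By Fubini's theorem, $Q$ satisfies (M). Its square is $Q_{\nu\otimes\nu}$, whose lag-difference measure has Fourier transform $|\hat\nu|^2$. Apply Theorem~\ref{thm:quad} and Proposition~\ref{prop:adjoin}. By the theorem of Erd\H{o}s and Salem \cite{Salem}, the Cantor measure is Rajchman exactly when $1/\theta$ is not a Pisot number.
\end{proof}

Thus the ratio $2/5$ is freely admissible and the ratio $1/3$ is not. Next, let $\xx=(\xx^{(1)},\xx^{(2)})$ take values in $\R^2$, and let $\gamma_1,\gamma_2:[0,1]\to(0,1]$ be nonconstant and real analytic near $[0,1]$. Put
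\[
Q_\gamma[\xx](t)=\int_0^1\xx^{(1)}(t-\gamma_1(s))\,\xx^{(2)}(t-\gamma_2(s))\,ds .
\]
By Theorem~\ref{thm:quad}, this term satisfies (M) exactly when $\gamma_1-\gamma_2$ is nonconstant.

\begin{prop}
\label{prop:arc}
The term $Q_\gamma$ is freely admissible if and only if there are no nonzero real numbers $a_1,a_2,\lambda$ for which $a_1\gamma_1+a_2\gamma_2$ or $a_1e^{\lambda\gamma_1}+a_2e^{\lambda\gamma_2}$ is constant.
\end{prop}

These exceptional curves were identified by Christ and Zhou \cite{CZ} in their study of bilinear maximal functions. The deduction from the smoothing inequality of \cite{Christ,CZ} is given in Appendix~\ref{app:arc}.

\subsection{Discussion}

The necessity proved here concerns cascades. A single system may have BRS without (M), and FC implies BRS throughout the discrete-delay class of \cite{BCMW}, although its nonaffine members violate (M). That class is not closed under cascades. Theorem~\ref{thm:int} shows that it cannot be made so without losing the implication: each of its input-free FC members that is not affine in the delayed states drives a counterexample.

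The driven equation depends on the driving system through $\rho$, and it uses a Gaussian kernel. Nothing is claimed about classes that admit only a restricted list of kernels.

\section{Conclusions}
\label{sec:concl}

For FC systems satisfying Assumption~\ref{as:lip}, weak-* continuity in the mean was shown to be necessary and sufficient for FC to imply BRS in all cascades with linear distributed delays. This determines how far the criterion of \cite{HM} can be extended while remaining closed under such cascades. It cannot be extended within the class of discrete delays and single integrals, but it does extend to certain products and singular delays. An explicit description of (M) for general terms of degree three or more is not obtained here.

\appendices
\section{Some Technical Proofs}

\subsection{Proof of Theorem~\ref{thm:int}}
\label{app:int}

By Proposition~\ref{prop:suff}, iii) implies i). For the other implications, fix $R$ and regard $s\mapsto G(t,s,\cdot)$, extended by zero, as an element $\Gamma(t)$ of $L^1(\R,C(B_R))$. If $t^k\to t$, then for a.e.\ $s$ the functions $G(t^k,s,\cdot)$ converge pointwise and have a common Lipschitz constant, so they converge uniformly on $B_R$. By dominated convergence, $\Gamma$ is continuous. Translations are also continuous in this space. Therefore, uniformly over all $\phi$ and $\xx$ bounded by $R$:
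\begin{enumerate}[(N1)]
\item the functions $t\mapsto\Nn(t,\phi)$ and $t\mapsto\Nn(t,\xx_t)$ are equicontinuous;
\item for fixed $t$, changing $\phi$ on a set of small measure changes $\Nn(t,\phi)$ by a small amount.
\end{enumerate}

\emph{i) implies ii).} There is a null set $Z$ outside which the Lipschitz bounds on $g$ hold and every $t$ is a Lebesgue point of $g(\cdot,\xi_{0:\ell},v)$ for all $(\xi_{0:\ell},v)$. Indeed, this can be arranged for a countable dense set of arguments, and the Lipschitz bounds extend it to all arguments.

Fix $t_0\notin Z$, $\xi_0\in\R^n$ and $\alpha,\beta\in(\R^n)^\ell$. Let $\phi^k\wto\phi^0$ be such that $\Nn(t_0,\phi^k)$ converges to some $v$. For $0<h<\min_i(\tau_i-\tau_{i-1})$, choose functions $\chi^k:(0,h)\to\{0,1\}$ that converge weak-* to $\chi^0\equiv1/2$. For $k\ge0$, define
\[
\tilde\phi^k(s-\tau_i)=\chi^k(s)\alpha_i+(1-\chi^k(s))\beta_i,\qquad0<s<h,\quad1\le i\le\ell,
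\]
and $\tilde\phi^k=\phi^k$ elsewhere. Then $\tilde\phi^k\wto\tilde\phi^0$. Let $\xx^k=\tilde\phi^k\diamond x$, with $x\equiv\xi_0$ on $[t_0,t_0+h]$. By (N1) and (N2), $\Nn(t,\xx^k_t)=\Nn(t_0,\phi^k)+o(1)$ as $h\to0$, uniformly in $k$ and in $t\in[t_0,t_0+h]$. Applying \eqref{eq:M} on this interval and dividing by $h$ gives
\[
\frac1h\int_{t_0}^{t_0+h}\Big[\tfrac12g(t,\xi_0,\alpha,v)+\tfrac12g(t,\xi_0,\beta,v)-g\big(t,\xi_0,\tfrac{\alpha+\beta}2,\Nn(t_0,\phi^0)\big)\Big]dt=o(1).
\]
So the bracket vanishes at $t=t_0$.

For constant sequences $\phi^k$, this says that the continuous map $f(t_0,\xi_0,\cdot,\phi^0)$ preserves midpoints. It is therefore affine. For $\alpha=\beta$, it says that $f(t_0,\xi_0,\alpha,\phi^k)\to f(t_0,\xi_0,\alpha,\phi^0)$. Any weak-* convergent sequence has a subsequence along which $\Nn(t_0,\cdot)$ converges, so weak-* continuity follows.

\emph{ii) implies iii).} Let $Z$ be a null set outside which ii) and the Lipschitz bounds hold, and let $\phi^k\wto\phi^0$. By (N1), each subsequence has a further one along which $\Nn(\cdot,\phi^k)$ converges uniformly on $[0,T]$. Along it, $f(t,\xi_{0:\ell},\phi^k)$ converges uniformly for bounded $\xi_{0:\ell}$ and $t\in[0,T]\setminus Z$. By ii), the limit is $f(t,\xi_{0:\ell},\phi^0)$. This proves a) of Assumption~\ref{as:HM}.

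By ii), the integrand in b) equals $P(s)[\xx^k(s-\tau_{1:\ell})-\xx^0(s-\tau_{1:\ell})]$, where $P$ is an essentially bounded measurable matrix function independent of $k$. The integrals thus tend to $0$ for each $t$. They have a common Lipschitz constant in $t$, so the convergence is uniform.

\subsection{Proof of Theorem~\ref{thm:quad}}
\label{app:quad}

A standard fact will be used \cite{Lyons}: a finite complex measure that is absolutely continuous with respect to a positive Rajchman measure is Rajchman. It follows by approximating the density in $L^1$ by trigonometric polynomials.

Take $t_0=0$ and define the symmetric bilinear form
\[
\mathcal B_T(u,v)=\int_0^T\!\!\int u(t-r_1)^{\top}\,d\mu(r_1,r_2)\,v(t-r_2)\,dt .
\]
By Fubini's theorem, it does not depend on representatives, and $|\mathcal B_T(u,v)|\le C\|u\|_{L^1}\|v\|_{L^\infty}$. Hence it is weak-* continuous in each argument separately. Call a sequence \emph{null} if it is supported in $[-1,0]$ and tends weak-* to $0$. Expanding $Q_\mu[\xx^0+u^k]$ and polarizing shows that (M) is equivalent to
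\begin{equation}
\label{eq:null}
\mathcal B_T(u^k,v^k)\to0\quad\text{for all $T>0$ and all null sequences $u^k,v^k$.}
\end{equation}
By bilinearity, complex sequences may be allowed, and each entry of $\mu$ may be treated separately. By the standard fact, $\Delta_\mu$ is Rajchman exactly when the contribution of each entry is. It thus suffices to prove, for a scalar measure $m$ in place of $\mu$, that \eqref{eq:null} holds if and only if the image $\Delta$ of $|m|$ under $r_1-r_2$ is Rajchman.

\emph{Necessity.} The functions $h\in L^1(|m|)$ for which $\int e^{i\omega(r_1-r_2)}h\,dm\to0$ as $|\omega|\to\infty$ form a closed subspace $\mathcal H$. Let $P_1,P_2$ be polynomials and let $|\omega_k|\to\infty$. Apply \eqref{eq:null} to $u^k(s)=e^{-i\omega_ks}P_1(-s)$ and $v^k(s)=e^{i\omega_ks}P_2(-s)$ on $[-1,0)$. This shows that $\mathcal H$ contains
\[
h_T(r_1,r_2)=\frac1T\int_0^{\min\{T,r_1,r_2\}}P_1(r_1-t)P_2(r_2-t)\,dt .
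\]
As $T\to0$, $h_T\to P_1(r_1)P_2(r_2)$ boundedly on $(0,1]^2$. Polynomials are dense, so $\mathcal H=L^1(|m|)$. Taking $h=d|m|/dm$ shows that $\Delta$ is Rajchman.

\emph{Sufficiency.} The inner integral in $\mathcal B_T(u^k,v^k)$ is uniformly bounded. So the indicator of $(0,T)$ may be replaced by a weight $\chi\in C_c^\infty(0,T)$. With $\hat u(\omega)=\int e^{-i\omega s}u(s)\,ds$, Fourier inversion and Plancherel's theorem turn the weighted form into
\[
\frac1{4\pi^2}\int\hat\chi(\sigma)\int\hat u^k(\omega)\,\hat v^k(-\sigma-\omega)\,\Lambda_\sigma(\omega)\,d\omega\,d\sigma,\qquad
\Lambda_\sigma(\omega):=\int e^{-i\omega(r_1-r_2)}e^{i\sigma r_2}\,dm .
\]
By the Cauchy--Schwarz inequality, the $\omega$-integral is bounded uniformly in $k$ and $\sigma$. Fix $\sigma$. The function $\Lambda_\sigma$ is the Fourier transform of a measure that is absolutely continuous with respect to $\Delta$, so it tends to $0$ at infinity. The part $|\omega|>W$ of the integral is therefore small for large $W$, uniformly in $k$. The part $|\omega|\le W$ tends to $0$, because $\hat u^k\to0$ pointwise and $\hat u^k,\hat v^k$ are uniformly bounded. Since $\hat\chi\in L^1$, dominated convergence gives \eqref{eq:null}.

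\subsection{Proof of Proposition~\ref{prop:arc}}
\label{app:arc}

We use condition iii) of Proposition~\ref{prop:adjoin}, with $t_0=0$.

\emph{Necessity.} Suppose that one of the two combinations is constant. Put $\Phi_j(y)=a_jy$ in the first case and $\Phi_j(y)=a_je^{-\lambda y}$ in the second. Then $\Phi_1(t-\gamma_1(s))+\Phi_2(t-\gamma_2(s))$ does not depend on $s$. The initial functions $(e^{ik\Phi_1},e^{ik\Phi_2})$ tend weak-* to $0$, but give $|Q_\gamma|=1$ for $0<t<\min_{j,s}\gamma_j(s)$. By bilinearity, one of the four pairs of real and imaginary parts violates iii), with $x\equiv0$.

\emph{Sufficiency.} We use the following result of Christ \cite{Christ}, in the form of \cite[Theorem~2.2]{CZ}.

\begin{quote}
Let $\varphi_0,\varphi_1,\varphi_2$ be real analytic functions with pairwise linearly independent gradients on a connected open set $U\subset\R^2$. Suppose that analytic functions $h_j$ can satisfy $\sum_jh_j\circ\varphi_j=0$ on a nonempty connected open subset of $U$ only if they are all constant. Then, for each $\chi\in C_c^\infty(U)$, there are $q<\infty$, $\sigma<0$ and $C$ such that, for all $u_j\in L^q(\R)$,
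\begin{equation}
\label{eq:christ}
\Big|\int\chi\prod_{j=0}^2u_j\circ\varphi_j\Big|\le C\prod_{j=0}^2\|u_j\|_{W^{\sigma,q}(\R)} .
\end{equation}
\end{quote}

Suppose that neither combination is constant for any choice of parameters. Then $\gamma_1'\gamma_2'(\gamma_1'-\gamma_2')$ has finitely many zeros in $[0,1]$. Let $I\subset(0,1)$ be an open interval free of them. On $U=\R\times I$, the functions $\varphi_0=t$, $\varphi_1=t-\gamma_1(s)$ and $\varphi_2=t-\gamma_2(s)$ have pairwise independent gradients.

The other hypothesis is checked as in \cite[Lemma~2.3]{CZ}. Suppose that there is a relation in which the $h_j$ are not all constant. They may be taken real. Differentiation in $s$ gives
\[
\gamma_1'\,h_1'(\varphi_1)+\gamma_2'\,h_2'(\varphi_2)=0 .
\]
If $h_1'$ or $h_2'$ vanished identically, all three functions would be constant. So both are nonzero on a smaller open set. Taking logarithmic derivatives in $t$ gives $(h_1''/h_1')(\varphi_1)=(h_2''/h_2')(\varphi_2)$. As $\varphi_1,\varphi_2$ are local coordinates, both sides equal a constant $-\lambda$. Thus $h_j'(y)=a_je^{-\lambda y}$ with $a_j\ne0$, and
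\[
a_1\gamma_1'e^{\lambda\gamma_1}+a_2\gamma_2'e^{\lambda\gamma_2}=0 .
\]
By integration and analyticity, the first combination is constant if $\lambda=0$, and the second is constant otherwise. This is a contradiction, so \eqref{eq:christ} applies.

Now $Q_\gamma[\phi^k\diamond x]-Q_\gamma[\phi^0\diamond x]$ is a sum of two terms of the form $\int_0^1u_1(t-\gamma_1(s))u_2(t-\gamma_2(s))\,ds$. In each, both factors are uniformly bounded and may be taken to vanish outside $[-1,T]$, and one of them tends weak-* to $0$. By compactness of the Sobolev embedding, that factor tends to $0$ in $W^{\sigma,q}$, while the other stays bounded there.

Up to a uniformly small error, the $s$-integral may be replaced by finitely many integrals with smooth weights compactly supported in intervals $I$ as above. Let $\chi$ be the product of such a weight and a cutoff in $t$ that equals $1$ on $[0,T]$. Take the supremum in \eqref{eq:christ} over all $u_0$ supported in $[0,T]$ with $|u_0|\le1$. This shows that the difference tends to $0$ in $L^1(0,T)$. It is uniformly bounded, so it also tends to $0$ in $L^2(0,T)$.

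\end{document}
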